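\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newcommand{\f}{\boldsymbol{f}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\dcp}{d^{\text{cp}}}
\newcommand{\dup}{d^{\text{up}}}
\newcommand{\dbl}{d^{\text{bloc}}}
\begin{document}

\title{One Joule, One Vote: The Energy Threshold and Minimum Delay of Secure Blockchain-Aided Wireless Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In blockchain-aided decentralized federated learning (BDFL), clients divide an energy budget between training and mining, and processor power grows as the cube of the frequency. We ask how much power an attacker needs to break the resulting ledger. With the usual hash puzzle, any positive supply suffices, because many slow cores use less energy than a few fast ones. We prove that no publicly auditable protocol with open membership tolerates more than the $1/3$-power mean, over time, of the clients' total mining power. We then reach this limit with a longest-chain protocol whose puzzle is sequential and has a Weibull length. The attacker may use any number of cores, scale their frequencies adaptively, store energy, and delay messages. The threshold is exact for every network delay when the clients' frequencies keep fixed proportions. Otherwise it is approached as the delay becomes small relative to a round. No other length distribution makes the protocol optimal. As a consequence, we find the minimum round delay of secure BDFL. Against an attacker with a fraction $q$ of the clients' energy, and with negligible upload time, security multiplies the delay by exactly $(1-q^{1/3})^{-3/2}$.
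\end{abstract}

\begin{IEEEkeywords}
Federated learning, blockchain, resource allocation, frequency scaling, proof of work, security threshold.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning (FL) trains a model on data that stay with their owners, but it normally requires a trusted server. BDFL replaces the server with a ledger that anyone can audit. In the wireless architecture of Li et al.~\cite{source}, the clients maintain this ledger themselves. In every round they train, upload, and mine, and an allocator chooses their processor frequencies to minimize delay under an energy budget.

This formulation leaves open how much mining is enough. The mining difficulty is an input, and no constraint makes the ledger secure. The natural remedy would be to require that the clients spend more energy than any attacker. However, the theory of proof of work (PoW) assumes an honest majority of \emph{hash rate}, and frequency scaling separates hash rate from energy. Under the cubic law, $N$ cores sharing a fixed power supply hash at a rate proportional to $N^{2/3}$. An attacker with ten times as many cores as the clients matches them with one percent of their energy. It saves still more by mining while they train.

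In this paper, we determine how much security a given expenditure of energy can buy. We optimize over the consensus protocol as well as the resource allocation. Our contributions are the following.
\begin{itemize}
\item We identify the energy threshold. If a core draws power $\chi f^\gamma$ and the clients' total mining power is $p(t)$, no protocol tolerates an attacker with power above $(\text{time average of }p^{1/\gamma})^\gamma$. A longest-chain protocol attains this limit (Theorem~1). For uninterrupted mining at fixed frequencies, an honest majority of energy is enough.
\item The protocol uses a sequential puzzle whose success rate \emph{increases} with the work already done. Mining is then no longer memoryless, and the attacker's hash rate is unbounded. We nevertheless prove security against all attacks, with an exponentially small failure probability (Theorem~2).
\item We show that this puzzle is the only optimal one for the protocol (Theorem~3). For curves with leakage or other lower-order terms, we find the exact threshold for identical clients and a constant-factor guarantee for unequal ones. Among smooth curves, only power laws allow parity with the attacker on all schedules of constant power (Theorem~4).
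\item We solve the delay minimization problem for identical clients under a security constraint (Corollary~1).
\end{itemize}

\section{Related Work}
\subsection{Resource Allocation for Blockchain-Aided Federated Learning}
Kim et al.~\cite{kim} studied the effect of the block rate on the latency of FL. The work in~\cite{blade} moved mining to the clients and divided their computing time between the two tasks. Deng et al.~\cite{deng} and Li et al.~\cite{source} added wireless channels and energy budgets, and controlled the frequencies by Lyapunov optimization. We adopt their round structure and energy model, and add an attacker who obeys the same energy model.

\subsection{Security of Resource-Based Consensus}
Garay et al.~\cite{gkl} proved Nakamoto's protocol secure under an honest majority of hash rate. Dembo et al.~\cite{race} and Ga\v{z}i et al.~\cite{gkr} found its exact threshold under network delay. We borrow from~\cite{race} the idea of grouping the attacker's blocks by their last honest ancestor. Our settled heights play the role of their Nakamoto blocks and of the pivots in~\cite{sleepy}. These analyses bound the attacker's mining rate, which an energy budget does not do.

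Long~\cite{long} built sequential puzzles from continuous verifiable delay functions~\cite{cvdf}. His puzzle has a constant success probability per step, and stake limits the number of attempts. Sprints~\cite{sprints} saves energy by alternating PoW with proofs of delay. A recent hardware study~\cite{search} notes that a parallel search can run every core at its most efficient speed, whereas a sequential computation with a deadline cannot. The connection between energy and the $\ell_\gamma$ norm is familiar in multiprocessor scheduling~\cite{pruhs}.

Closest to our question, Baig et al.~\cite{baig} used time stretching to show that a secure chain weight must be homogeneous of degree one in the computing speeds. They assume that the chain records the resources spent on it, analyze private double-spending, and leave general attacks open. Our converse combines time stretching with the standard simulation argument against late joiners~\cite{snow}. Our main addition is a puzzle under which the chain records energy, together with a security proof for all attacks. We know of no earlier protocol proved secure under frequency scaling from a bound on the attacker's energy alone.

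\section{System Model and Problem Formulation}
\subsection{Federated Learning}
There are $U$ honest clients. A round consists of local training, uploading, and mining, with durations $\dcp$, $\dup$, and $\dbl$. Its delay is $d=\dcp+\dup+\dbl$. Clients aggregate the uploaded models locally, and the ledger records the uploads. We do not require exactly one block per round, so training may run ahead of confirmation.

\subsection{Network Model}
A message broadcast by an honest client at time $s$ is known to every honest client that is online at a time $t\ge s+\Delta$. Subject to this bound, the attacker controls delivery. Membership is open, and no identities are registered in advance. A \emph{newcomer}, such as an auditor, may join at any time and counts as an honest client. It knows the current time and receives the past messages, but not their original arrival times.

\subsection{Computation Model}
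A core at frequency $f$ draws power $P(f)$. The curve $P$ is convex, vanishes only at $0$, and satisfies
\begin{equation}\label{curve}
u^{\gamma_1}P(f)\le P(uf)\le u^{\gamma_2}P(f),\qquad u\ge1,
\end{equation}
for some $1\le\gamma_1\le\gamma_2$. The main case is the \emph{power law} $P(f)=\chi f^\gamma$, with $\gamma=3$ in~\cite{source}. Condition~\eqref{curve} also covers a cubic curve with static leakage, once sleeping is allowed and the curve is replaced by its convex envelope. All cores are priced on the same curve. If the attacker has better chips, $P$ should be its curve.

\subsection{Mining Model}
The allocator sets a bounded, piecewise constant \emph{schedule} $\f(t)=(f_i(t))_i$ of mining frequencies. We have $f_i(t)=0$ while client $i$ trains, uploads, or is offline. The total mining power is $p(t)=\sum_iP(f_i(t))$. Under a power law, a deterministic schedule is \emph{regular} if, for some $\bar P>0$ and $K_0<\infty$,
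\begin{equation}\label{regular}
\Big|\int_0^t\big(p(s)/\bar P\big)^{1/\gamma}ds-t\Big|\le K_0\quad\text{for all }t.
\end{equation}
Thus $\bar P$ is the $1/\gamma$-power mean of $p$. Every nonzero periodic schedule is regular.

A \emph{protocol} is any interactive algorithm with access to a public random oracle, where client $i$ performs oracle work at rate at most $f_i(t)$. Our own protocol needs only an ideal \emph{sequential puzzle}, defined as follows.

Each input $\sigma$, called a \emph{seed}, has a hidden length $W_\sigma$. These lengths are independent and identically distributed. A core works on one seed at a time, and the progress $x_\sigma$ grows at the frequency of the fastest core working on $\sigma$. When $x_\sigma$ reaches $W_\sigma$, progress stops and the solver obtains a solution. Nothing else reveals information about $W_\sigma$. Solutions cannot be guessed, and anyone can verify them. The usual Poisson model of hash mining is the case of exponential lengths with one seed per core.

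\subsection{Attack Model}
A \emph{$(P_a,B)$-attacker} has an arbitrary finite number of cores and chooses their frequencies $\f^a(t)$ adaptively. Its only computational restriction is that its total power $p_a$ satisfies
\begin{equation}\label{battery}
\int_s^tp_a(v)\,dv\le P_a(t-s)+B\quad\text{for all }s\le t.
\end{equation}
Here $P_a>0$ is its supply and $B$ is its battery. Only oracle work is charged. In particular, the attacker may fabricate local models without training.

\subsection{Problem Formulation}
At all times, every online honest client outputs a \emph{log}, which is a list of uploads that it has received and regards as confirmed. Newcomers must do so on arrival. This is the sense in which the ledger is publicly auditable.

\textit{Definition 1:} A protocol, which may depend on the horizon $T$, is \emph{secure} against $(P_a,B)$ if there is a confirmation time $\tau(T)=o(T)$ such that the following hold with probability $1-o(1)$ as $T\to\infty$, uniformly over attackers and uploads.
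\begin{itemize}
\item Consistency: of any two logs output during $[0,T]$, one is a prefix of the other.
\item Liveness: an upload broadcast by an honest client at time $s$ is in every log output during $[s+\tau(T),T]$.
\end{itemize}
The \emph{energy threshold} $P^*$ of a schedule is the supremum of the $P_a$ such that, for every $B$, some protocol is secure against $(P_a,B)$.

For the delay problem, let $\gamma=3$. Consider identical clients that each train for $n_{\text{cp}}$ cycles per round and repeat the same allocation in every round. At the optimal constant frequency, training uses total energy $G/(\dcp)^2$, where $G=U\chi n_{\text{cp}}^3$. Let $E$ be the total budget per round after uploading has been paid for, and let the attacker receive energy $E_a>0$ per round. The problem is
\begin{equation}
\begin{aligned}
\textbf{P1}:\ &\inf_{\dcp,\,\dbl,\,\f,\,\text{protocol}}\ d\\
\text{s.t.}\quad&\textbf{C1}:\ \frac{G}{(\dcp)^2}+\int_0^dp(t)\,dt\le E,\\
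&\textbf{C2}:\ \text{security against }(E_a/d,B).
\end{aligned}
\end{equation}
The difficulty lies in \textbf{C2}, which involves all protocols and all attacks.

\section{Proposed Solution to P1}
We first introduce a measure of work that cannot be increased by spreading energy over more cores. We then design a puzzle that records it. This turns \textbf{C2} into one inequality.

Fix a reference power $P_0$. For a nonnegative vector $\x$, let
\begin{equation}
\|\x\|=\inf\Big\{s>0:\sum\nolimits_kP(x_k/s)\le P_0\Big\}.
\end{equation}
This is the Luxemburg norm of $P$, which is monotone and symmetric in the coordinates. The \emph{efforts} of the clients and the attacker are
\begin{equation}
\Lambda(t)=\int_0^t\|\f(s)\|\,ds,\qquad A(t)=\int_0^t\|\f^a(s)\|\,ds.
\end{equation}
Under a power law, $\|\f(t)\|=(p(t)/P_0)^{1/\gamma}$ depends only on the total power.

\textit{Definition 2:} The \emph{energy puzzle} with difficulty $\alpha>0$ is the sequential puzzle with
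\begin{equation}\label{puzzle}
\Pr(W_\sigma>x)=e^{-H(x)},\qquad H(x)=P(x/\alpha)/P_0 .
\end{equation}

Under a power law, $W_\sigma$ is Weibull with shape $\gamma$. If cores start together at constant frequencies, core $i$ has cumulative hazard $(t/\alpha)^\gamma P(f_i)/P_0$. It therefore wins with probability equal to its share of the power.

Write $H(\x)=\sum_kH(x_k)$. Let $\psi_-(r)$ and $\psi_+(r)$ be the smaller and the larger of $r^{1/\gamma_1}$ and $r^{1/\gamma_2}$.

\textit{Lemma 1:}
\begin{itemize}
\item[(a)] $\alpha\psi_-(H(\x))\le\|\x\|\le\alpha\psi_+(H(\x))$.
\item[(b)] The vector of progress that either side makes in a time interval, on any set of seeds, has norm at most its effort in that interval. Equality holds for the full vector if each core stays on its own seed and the frequency vector keeps its direction.
\item[(c)] $H(x+y)\ge H(x)+H(y)$.
\end{itemize}

\textit{Proof.} For $\x\ne0$, put $u=\|\x\|/\alpha$. Since $\sum_kP(x_k/\|\x\|)=P_0$, condition~\eqref{curve} places $H(\x)$ between $u^{\gamma_1}$ and $u^{\gamma_2}$. This gives (a). At each time, the nonzero speeds of the seeds are the frequencies of distinct cores, so their norm is at most that of the frequency vector. The triangle inequality gives (b), and homogeneity gives the equality case. Part (c) follows from convexity and $H(0)=0$. \hfill$\blacksquare$

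A \emph{block} is a solved seed. A seed contains its parent block and a solution of that parent, so work on it cannot start before the parent is solved. The genesis block has height $0$ and counts as honest. Algorithm~\ref{alg} gives the protocol.

\begin{algorithm}[t]
\caption{Energy-Puzzle Longest Chain at Client $i$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} difficulty $\alpha$, confirmation depth $k$.
\STATE On joining, adopt a longest valid chain among those known. Afterwards, switch only to strictly longer chains.
\STATE On adopting a chain, broadcast it. Form a seed from its tip, all received uploads missing from it, and a fresh nonce that stays secret until the seed is solved.
\STATE Work on this seed at frequency $f_i(t)$. Keep the progress during training and uploading.
\STATE On solving the seed, adopt the extended chain.
\STATE \textbf{Output:} the uploads in the current chain without its last $k$ blocks.
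\end{algorithmic}
\end{algorithm}

A schedule \emph{keeps its proportions} on an interval if $\f(t)$ is a nonnegative multiple of one fixed vector there, and the clients in the support of that vector stay online. Common pauses and common changes of speed are allowed.

\textit{Theorem 1:} Let $P(f)=\chi f^\gamma$ with $\gamma\ge1$, and let the schedule be regular.
\begin{itemize}
\item[(a)] If $P_a>\bar P$, no protocol is secure, even when $B=\Delta=0$.
\item[(b)] Suppose the schedule always keeps its proportions. For all $P_a<\bar P$, $B$, and $\Delta$, Algorithm~\ref{alg} with suitable parameters is secure with $\tau(T)=O(\log T)$. Hence
\begin{equation}\label{main}
P^*=\bar P=\Big(\lim_{t\to\infty}\frac1t\int_0^tp(s)^{1/\gamma}ds\Big)^{\gamma}.
\end{equation}
\item[(c)] Suppose it keeps its proportions between switching times that are separated by effort at least $\Lambda_0$. Let $\epsilon=\Delta\sup_t\|\f(t)\|/\Lambda_0$ lie in $(0,10^{-3}]$. Then the security claim of (b) holds for every $B$ whenever
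\[
P_a\le\big(1-5\sqrt{\epsilon\ln(1/\epsilon)}\big)^{\gamma}\bar P .
\]
\end{itemize}

\textit{Proof.} See Appendix~B.

Part (c) allows new frequencies in every round. If all mining windows have length $\dbl$ and the same total power, then $\epsilon=\Delta/\dbl$.

By~\eqref{main}, mining at constant power for a fraction $\theta$ of the time protects against exactly $\theta^{\gamma-1}$ times the energy spent on it. For a given mining energy, the threshold is largest when the total mining power is constant in time. This favors letting unscheduled clients mine while the others train. For the train-then-mine rounds of \textbf{P1}, we obtain the following.

\textit{Corollary 1:} Problem \textbf{P1} is feasible if and only if $E_a<E$. Its value is then the unique $d^*>\dup$ with
\begin{equation}\label{root}
E^{1/3}(d^*-\dup)^{2/3}-E_a^{1/3}(d^*)^{2/3}=G^{1/3}.
\end{equation}
If $\dup=0$ and $q=E_a/E$, then
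\begin{equation}\label{price}
d^*=\sqrt{G/E}\,\big(1-q^{1/3}\big)^{-3/2},
\end{equation}
and the limiting optimal allocation gives mining a fraction $q^{1/3}$ of both the time and the energy.

\textit{Proof.} Let $E_m$ be the mining energy per round. H\"older's inequality gives $\bar P\le E_m(\dbl)^2/d^3$, with equality for equal constant frequencies in the mining window. By Theorem~1, feasibility therefore requires
\[
\frac{G}{(\dcp)^2}+\frac{E_ad^2}{(\dbl)^2}\le E,
\]
and strict inequality suffices. For fixed $d$, the left side is smallest when $\dcp:\dbl=G^{1/3}:(E_ad^2)^{1/3}$. Its minimum is $(G^{1/3}+E_a^{1/3}d^{2/3})^3/(d-\dup)^2$. This exceeds $E$ if $E_a\ge E$. If $E_a<E$, the left side of~\eqref{root} increases strictly from a nonpositive value to infinity, which gives the claim. Setting $\dup=0$ gives~\eqref{price} and the stated fractions. \hfill$\blacksquare$

\section{Security and Complexity Analysis}
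\subsection{Security Analysis}
The positive parts of Theorem~1 follow from a result that holds for every curve satisfying~\eqref{curve}. It also allows schedules that adapt to the channel and to the past execution. The following assumptions are required to hold almost surely.

\textit{Assumption 1:} There are constants $\rho>0$ and $K\ge0$ such that $A(t)-A(s)\le\rho(\Lambda(t)-\Lambda(s))+K$ for all $s\le t$.

\textit{Assumption 2:} $\Lambda(t+\Delta)-\Lambda(t)\le\delta$ for all $t$.

\textit{Assumption 3:} The schedule keeps its proportions between switching times, and $\Lambda$ grows by at least $\Lambda_0$ from one switching time to the next. We put $\Lambda_0=\infty$ if there are none.

Fix a horizon $T$. Let $t_h$ be the first time that an honest client holds a chain of height at least $h$, capped at $T$, with $t_0=0$. Call a height $h$ \emph{settled} if all chains of height at least $h$ held by honest clients during $[0,T]$ have the same block at height $h$, and this block is honest. Put $\mu_\pm=\int_0^\infty\psi_\pm(r)e^{-r}dr$.

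\textit{Theorem 2:} Let Assumptions 1--3 hold, and suppose that for some $m\ge1$,
\begin{equation}\label{cond}
\rho\Big(\mu_++\frac\delta\alpha+(m+1)e^{-m}\Big)<\mu_-\Big(1-\frac{\alpha m}{\Lambda_0}\Big).
\end{equation}
Then there are $C,c>0$ such that, under Algorithm~\ref{alg}, for all $T$, $n\ge0$, and $k\ge1$,
\begin{align}
\Pr\big(\text{no height in }(n,n+k]\text{ is settled}\big)&\le Ce^{-ck},\label{settle}\\
\Pr\big(\Lambda(t_{n+k})-\Lambda(t_n)>C\alpha k\big)&\le Ce^{-ck}.\label{grow}
\end{align}
The constants depend only on $\gamma_1$, $\gamma_2$, $\rho$, $m$, $K/\alpha$, $\delta/\alpha$, and $\Lambda_0/\alpha$. If also $|\Lambda(t)-t|\le K_0$ for all $t$, then a depth $k=\Theta(\log T)$ gives security with $\tau(T)=O(\alpha\log T+K_0+\Delta)$.

\textit{Proof.} See Appendix~A.

Next we show that the choice of puzzle is forced.

\textit{Theorem 3:} Let $P(f)=\chi f^\gamma$ with $\gamma>1$. Run Algorithm~\ref{alg} with any fixed law of positive lengths that has a finite mean.
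\begin{itemize}
\item[(a)] If the law is exponential, an attacker with $N$ cores breaks the protocol on any regular schedule whenever $P_a>(U/N)^{\gamma-1}\bar P$. Hash mining thus tolerates no positive supply.
\item[(b)] Let $B=\Delta=0$, and let $U$ clients mine without pause at a common constant frequency. The protocol is secure for every $U$ and every $P_a<\bar P$ if and only if the law is Weibull with shape $\gamma$.
\end{itemize}

Finally, we consider curves other than power laws.

\textit{Theorem 4:} Let $P$ satisfy~\eqref{curve}.
\begin{itemize}
\item[(a)] Suppose $\ln P(f)$ is convex in $\ln f$, as it is for polynomials with nonnegative coefficients and for the cubic curve with leakage. If $U$ clients mine together at frequency $f$ for a fraction $\theta$ of each round of a periodic schedule, then $P^*=UP(\theta f)$.
\item[(b)] Suppose $\gamma_2\le3$, the total mining power is a constant $p$, and the schedule keeps its proportions between switching times at least $d$ apart. If $\Delta/d$ is below an absolute constant, then $P^*\ge0.22\,p$.
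\item[(c)] Suppose $P$ is continuously differentiable on $(0,\infty)$ and is not a power law. There is $c_P>0$ such that, for every $d$, some schedule with constant total power $p$ and switching times $d$ apart has $P^*\le(1-c_P)p$, even when $\Delta=0$.
\end{itemize}

\textit{Proofs.} See Appendix~C.

\subsection{Complexity Analysis}
A client works on one seed at a time and need not know $U$ or the other frequencies. Each block has a single miner, and messages are relayed as in ordinary PoW.

The theorems concern the ideal puzzle. A natural implementation changes one line of the construction in~\cite{long}: step $x$ of the sequential computation wins if its hash, scaled to $[0,1]$, is below $1-e^{H(x-1)-H(x)}$. The first winning step is then distributed as $\lceil W_\sigma\rceil$, and verification takes time polylogarithmic in $x$. Two wins on one seed count as the same block, so a verifier need not check that a win is the first.

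In Theorem~1(b), the confirmation time is $O((K_0+B/P_a+\delta)\log T)$ whenever the bracket is positive, where $\delta=\Delta\sup_t(p(t)/\bar P)^{1/\gamma}$. The implied constant depends only on $\gamma$ and $P_a/\bar P$. In Theorem~1(c), blocks are shorter than a round, and our constants can be very large when the battery or the pauses are worth many blocks.

\section{Numerical Results}
The values below are evaluations of the formulas for $\gamma=3$, not simulations. Suppose $U=8$ equal clients mine for half of every round. With the hash puzzle, an attacker with $80$ cores succeeds with just over $0.25\%$ of their mining energy, and one with $800$ cores with just over $0.0025\%$. With the energy puzzle, it needs $25\%$ however many cores it has, and no protocol can demand more.

Table~\ref{tab} evaluates~\eqref{price}. Because of the cube root, even weak attackers are costly. Resisting one with $1\%$ of the clients' energy lengthens every round by $44\%$.

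\begin{table}[t]
\caption{Optimal mining share and delay relative to no mining}\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Energy ratio $q$&0.001&0.01&0.1&0.25&0.5\\\hline
Mining share&0.10&0.22&0.46&0.63&0.79\\\hline
Delay factor&1.17&1.44&2.55&4.44&10.67\\\hline
\end{tabular}
\end{table}

\section{Conclusion}
We have shown that, under the cubic law, the security available from a mining schedule is the $1/3$-power mean of its total power. Hash mining provides none of it against an attacker with enough cores, while a sequential puzzle with Weibull length provides all of it. This determines the minimum delay of secure BDFL for identical clients.

The exact threshold remains open in two cases: changing proportions at a fixed positive delay, and unequal clients on a curve that is not a power law. Our converse also relies on two features of the model, namely that newcomers decide on arrival and that the attacker need not train. Interactive auditing or verifiable training may therefore reduce the cost of pauses.

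\appendices
\section{Proof of Theorem 2}
Measure norms, efforts, $K$, $\delta$, and $\Lambda_0$ in units of $\alpha$, so that $\alpha=1$ in Steps 1--5. Put $\kappa=(1-m/\Lambda_0)^{-1}$, which is positive by~\eqref{cond}. The plan is to bound the execution by independent variables whose law does not depend on the attack.

\textit{Step 1: Independent variables.} Divide the seeds into classes. Class $h$ contains the honest seeds for height $h$. Class $(j,l)$ contains the attacker's seeds for height $l$ whose last honest ancestor has height $j<l$. For a class $\mathcal C$, let $N_{\mathcal C}(t)$ count its solved seeds, and let
\[
\Theta_{\mathcal C}(t)=\sum_{\sigma\in\mathcal C}H(x_\sigma(t)).
\]
The variables $H(W_\sigma)$ are independent unit exponentials that stay hidden until they are reached. Hence $\Theta_{\mathcal C}$ is the compensator of $N_{\mathcal C}$. It is continuous, and almost surely no two seeds are solved at the same time.

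We use Meyer's time-change theorem~\cite{brown}. It states that if finitely many counting processes have no common jumps, and their compensators are continuous and tend to infinity, then $N_{\mathcal C}(t)=\Pi_{\mathcal C}(\Theta_{\mathcal C}(t))$ for independent unit-rate Poisson processes $\Pi_{\mathcal C}$. To make the compensators diverge, stop the execution at $T$ and continue each $N_{\mathcal C}$ with an independent unit-rate Poisson process. The theorem applies to every finite set of classes, so all the $\Pi_{\mathcal C}$ are independent.

Let $\eta_h$ and $\eta_h+\eta'_h$ be the first two points of $\Pi_h$, and let $\xi_{j,l}$ be the first point of $\Pi_{(j,l)}$. All the $\eta_h$, $\eta'_h$, and $\xi_{j,l}$ are independent unit exponentials. Define
\begin{gather*}
X_h=\psi_+(\eta_h),\qquad Y_{j,l}=\psi_-(\xi_{j,l}),\\
Z_h=X_h+\delta+\eta_h\mathbf 1\{\eta_h>m\}.
\end{gather*}
Condition~\eqref{cond} says exactly that $\rho\kappa\,\mathbb EZ_h<\mathbb EY_{j,l}$.

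\textit{Step 2: Honest growth.} No honest seed for height $h$ is solved before $t_h$. By continuity,
\begin{equation}\label{haz}
\Theta_h(t_h)\le\eta_h .
\end{equation}
Adopted chains are broadcast. Hence every online honest client holds a chain of height exactly $h-1$ throughout $J_h=[t_{h-1}+\Delta,t_h)$. Let $\nu_h$ be the number of switching times in the interior of $J_h$. If $J_h$ is nonempty, they cut it into $\nu_h+1$ pieces.

Consider a piece with effort $u$. Each mining client stays on one seed during it, so the progress vector $\boldsymbol y$ of the piece has norm $u$ by Lemma~1(b). By Lemma~1(c), $\Theta_h$ grows by at least $H(\boldsymbol y)$. Thus~\eqref{haz} shows that the values $H(\boldsymbol y)$ of all the pieces sum to at most $\eta_h$.

By Lemma~1(a), $u\le\psi_+(H(\boldsymbol y))$. The first piece therefore has effort at most $X_h$. A piece with $u>m\ge1$ has $u\le H(\boldsymbol y)$, so such pieces have total effort at most $\eta_h\mathbf 1\{\eta_h>m\}$. Every other piece has effort at most $m$. Adding $\delta$ for the time before $J_h$ gives
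\[
\Lambda(t_h)-\Lambda(t_{h-1})\le Z_h+m\nu_h .
\]
By Assumption~3, $\sum_{h=j+1}^g\nu_h\le1+(\Lambda(t_g)-\Lambda(t_j))/\Lambda_0$. Summing and rearranging, we obtain
\begin{equation}\label{growth}
\Lambda(t_g)-\Lambda(t_j)\le\kappa\Big(m+\sum_{h=j+1}^gZ_h\Big).
\end{equation}
Since $Z_h\le1+\delta+2\eta_h$, a Chernoff bound proves~\eqref{grow}.

\textit{Step 3: Two honest blocks at one height.} By~\eqref{haz} and Lemma~1(a), the progress vector of class $h$ has norm at most $X_h$ at time $t_h$. Work on this class ends by $t_h+\Delta$, so the norm never exceeds $X_h+\delta$. A second solution requires $\Theta_h\ge\eta'_h$. By Lemma~1(a), two honest blocks at height $h$ therefore imply
\begin{equation}\label{bad1}
\psi_-(\eta'_h)\le X_h+\delta .
\end{equation}

\textit{Step 4: Runs of attacker blocks.} Suppose that at time $t\le T$ an honest client holds a chain of height $g$ whose last honest block has height $j<g$. Then $t\le t_{g+1}+\Delta$.

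Let $s_j=t_j$. For $j<l\le g$, let $s_l\le t$ be the time of the first solution in class $(j,l)$. No seed of this class has a solved parent before $s_{l-1}$, so all progress in the class is made after $s_{l-1}$. At time $s_l$ we have $\Theta_{(j,l)}=\xi_{j,l}$. Lemma~1(a) and (b) give $Y_{j,l}\le A(s_l)-A(s_{l-1})$. Summing over $l$ and using Assumptions 1 and 2,
\[
\sum_{l=j+1}^gY_{j,l}\le\rho\big(\Lambda(t_{g+1})-\Lambda(t_j)+\delta\big)+K .
\]
With~\eqref{growth} and $K'=\rho\kappa m+\rho\delta+K$, this yields
\begin{equation}\label{bad2}
\sum_{l=j+1}^gY_{j,l}\le\rho\kappa\sum_{l=j+1}^{g+1}Z_l+K'.
\end{equation}

Call the integer interval $(h-1,h]$ \emph{bad} if~\eqref{bad1} holds. For $g>j$, call $(j,g+1]$ bad if~\eqref{bad2} holds. We claim that every unsettled height $h$ lies in a bad interval.

If there are two honest blocks at height $h$, this follows from Step~3. Otherwise, some chain held by an honest client has an attacker block at height $h$. Let $(j,g]$ be the maximal run of attacker blocks in this chain that contains $h$. Either $g$ is the tip, or the honest miner of block $g+1$ held the prefix of height $g$. In both cases~\eqref{bad2} holds, which proves the claim.

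\textit{Step 5: Bad intervals leave gaps.} An interval of length $r$ is bad with a probability $a_r$ that does not depend on its position. Since $\eta'_h$ and $Y_{j,l}$ are unbounded, $a_r<1$. For small $z>0$ we have $\mathbb Ee^{z(\rho\kappa Z_l-Y_{j,l})}<1$, so $a_r\le C_1e^{-2\lambda r}$ for some $C_1,\lambda>0$. Consequently,
\[
\pi=\prod_{r\ge1}(1-a_r)^r>0 .
\]
Choose $R$ such that $\sum_{r>R}ra_re^{\lambda r}\le\lambda\pi/8$. Whether an interval is bad depends only on the variables $\eta_l$, $\eta'_l$, and $\xi_{\cdot,l}$ with $l$ in that interval. Disjoint intervals are therefore bad independently.

Call a height \emph{free} if it lies in no bad interval of length at most $R$. All the bad events are increasing in the $\eta_l$ and decreasing in the $\eta'_l$ and $\xi_{j,l}$. Harris's inequality~\cite{harris} states that events which are monotone in the same directions in independent variables are positively correlated. Apply it to the complements of the bad events. A height lies in at most $r$ intervals of length $r$, so it is free with probability at least $\pi$.

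Heights in one residue class modulo $2R$ are free independently. By Hoeffding's inequality in each class, at least $\pi k/2$ heights in $(n,n+k]$ are free, except with probability at most
\begin{equation}\label{short}
2R\exp\big(-\pi^2\lfloor k/(2R)\rfloor/2\big).
\end{equation}

Suppose there are that many free heights and none is settled. Then they are covered by bad intervals of length greater than $R$. Take a minimal subcover and order it by left endpoints. By minimality, its odd-numbered members are pairwise disjoint, and so are its even-numbered members. One of these two families has total length at least $\pi k/4$.

At most $k+r-1\le kr$ intervals of length $r$ meet $(n,n+k]$. Take a union bound over all disjoint families of such intervals with lengths above $R$ and total length at least $\pi k/4$. By independence, the probability that one of these families consists of bad intervals is at most
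\[
e^{-\lambda\pi k/4}\prod_{r>R}\big(1+a_re^{\lambda r}\big)^{kr}\le e^{-\lambda\pi k/8}.
\]
Together with~\eqref{short}, this proves~\eqref{settle}.

\textit{Step 6: Consistency and liveness.} Return to the original units and assume $|\Lambda(t)-t|\le K_0$. The progress vector of all seeds at time $T$ has norm at most $\Lambda(T)+A(T)=O(T)$. By Lemma~1(a), the expected number of blocks, $\mathbb E\sum_{\mathcal C}\Theta_{\mathcal C}(T)$, is $O(T^{\gamma_2})$. Hence all heights are at most $T^{\gamma_2+1}$ with probability $1-o(1)$. Let $k$ be a large multiple of $\log T$. By a union bound, we may assume that the events in~\eqref{settle} and~\eqref{grow} occur for no $n\le T^{\gamma_2+1}+1$, at window lengths $k$ and $2k+1$.

Take two chains held by honest clients, with heights $g\le g'$. If $g<k$, the first log is empty. Otherwise the chains agree up to a settled height in $(g-k,g]$. This proves consistency.

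Let an upload be broadcast at time $s\le T-\Delta$, and let $n$ be the largest height held by an honest client by time $s+\Delta$. Every honest block of height at least $n+2$ comes from a seed formed after $s+\Delta$, so its chain contains the upload. Some height in $(n+1,n+k+1]$ is settled. The upload is therefore in every log output after $t_{n+2k+1}+\Delta$. Finally, $t_n\le s+\Delta$ and $t_{n+2k+1}-t_n\le C\alpha(2k+1)+2K_0$. This proves liveness. \hfill$\blacksquare$

\section{Proof of Theorem 1}
An attacker \emph{replays} the schedule on $[0,T]$ if it assigns one core to each client and runs a nondecreasing simulated clock from $0$ to $T$. When this clock reads $s$, core $i$ must have performed work $\int_0^sf_i$.

\textit{Lemma 2:} If, for arbitrarily large $T$, a $(P_a,B)$-attacker can replay the schedule on $[0,T]$ by time $T$, then no protocol is secure against $(P_a,B)$.

\textit{Proof.} Take such a $T$ with $\tau(T)<T$, and two distinct uploads $w_0$ and $w_1$. Let $\mathcal E_b$ be an undisturbed honest execution whose only upload is $w_b$, broadcast at time $0$. In world $b$, the clients run $\mathcal E_b$. Meanwhile the attacker uses its replay to generate $\mathcal E_{1-b}$ in private, with independent coins and the same oracle.

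Two newcomers join at time $T$. The first receives the messages of both executions, in an order that does not depend on $b$. Its log $L$ has the same law in both worlds. The second receives only the messages of $\mathcal E_b$. Liveness requires both logs to be nonempty, and the second can contain only $w_b$. Consistency then requires $L$ to begin with $w_b$. In one of the two worlds, this fails with probability at least $1/2$. \hfill$\blacksquare$

\textit{Part (a).} Let the attacker skip the pauses and run the simulated clock at rate $(P_a/p(s))^{1/\gamma}$ when it reads $s$. Its power is exactly $P_a$. By~\eqref{regular}, it finishes at time $(\bar P/P_a)^{1/\gamma}(T+O(1))$, which is less than $T$ for large $T$. Lemma~2 applies.

\textit{Parts (b) and (c).} Take $P_0=\bar P$, so that $|\Lambda(t)-t|\le K_0$. Put $\rho=(P_a/\bar P)^{1/\gamma}<1$. By concavity,
\[
\|\f^a\|=(p_a/\bar P)^{1/\gamma}\le\rho+\frac{\rho\,(p_a-P_a)}{\gamma P_a}.
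\]
By~\eqref{battery}, Assumption~1 holds with $K=2K_0+B/(\gamma P_a)$. Assumption~2 holds with $\delta=\Delta\sup_t\|\f(t)\|$. Both $\mu_+$ and $\mu_-$ equal $\mu=\Gamma(1+1/\gamma)>3/4$.

For (b), we have $\Lambda_0=\infty$. Choose $m\ge1$ and $\zeta>0$ such that $\rho(\mu+\zeta+(m+1)e^{-m})<\mu$. Take any positive $\alpha\ge(K+\delta)/\zeta$. Theorem~2 applies with both $K$ and $\delta$ enlarged to $\zeta\alpha$, and its constants then depend only on $\rho$ and $\gamma$.

For (c), take $m=\ln(1/\epsilon)$, $w=\sqrt{\epsilon m}$, and $\alpha=\delta/w$. Then $\delta/\alpha=\alpha m/\Lambda_0=w$ and $(m+1)e^{-m}\le2w$. Since $\rho\le1-5w$,
\[
\rho(\mu+3w)\le\mu(1-5w)(1+4w)<\mu(1-w).
\]
Thus~\eqref{cond} holds, and Theorem~2 applies. \hfill$\blacksquare$

\section{Proofs of Theorems 3 and 4}
\textit{Proof of Theorem 3.} Suppose the attacker can grow a private chain of empty blocks at a higher long-run rate than the honest chain. A newcomer shown this chain at time $T$ then adopts it with probability $1-o(1)$, and liveness fails.

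(a) With exponential lengths, blocks arrive at a rate proportional to the sum of the frequencies. By H\"older's inequality and~\eqref{regular}, the honest sum has time average at most $U^{1-1/\gamma}(\bar P/\chi)^{1/\gamma}$. With $N$ equal cores, the attacker obtains $N^{1-1/\gamma}(P_a/\chi)^{1/\gamma}$, which is larger under the stated condition.

(b) Sufficiency follows from Appendix~B, where now $K=\delta=0$ and every $\alpha$ is allowed. For necessity, let $S(x)=\Pr(W_\sigma>x)$. The expected minimum of $n$ lengths is $M_n=\int_0^\infty S(x)^ndx$. Suppose $n$ equal cores of total power $p$ all restart after each block. By the law of large numbers, they grow a chain at rate $(p/\chi)^{1/\gamma}/(n^{1/\gamma}M_n)$.

If $N^{1/\gamma}M_N<U^{1/\gamma}M_U$ for some $N$ and $U$, then $N$ cores outgrow $U$ clients with strictly less power. Security thus forces $M_n=M_1n^{-1/\gamma}$ for all $n$. The Weibull survival function $S_0$ with shape $\gamma$ and mean $M_1$ has the same expected minima.

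Expected extremes determine a law~\cite{chan}, and we recall why. The images of the finite measures $S(x)dx$ and $S_0(x)dx$ under the maps $S$ and $S_0$, respectively, have the same moments on $[0,1]$. Hence they coincide. Integrating $v^{-1}\mathbf 1\{v>s\}$ against them shows that $\{S>s\}$ and $\{S_0>s\}$ have equal length for every $s\in(0,1)$. Both functions are nonincreasing and right-continuous, so $S=S_0$. \hfill$\blacksquare$

\textit{Proof of Theorem 4.} (a) For large $T$, the attacker can replay the schedule by time $T$ with $U$ cores at any constant frequency above $\theta f$. Lemma~2 gives $P^*\le UP(\theta f)$.

Conversely, a supporting line of $\ln P$ at $\ln(\theta f)$ gives $\chi>0$ and $\gamma\ge1$ such that $P(x)\ge\chi x^\gamma$ for all $x$, with equality at $\theta f$. Every $(P_a,B)$-attacker for $P$ is also one for this power law. For that law, $\bar P=U\chi(\theta f)^\gamma=UP(\theta f)$, and Theorem~1(b) applies.

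(b) Use $(\gamma_1,\gamma_2)=(1,3)$ and $P_0=p$. Then $\Lambda(t)=t$, $\delta=\Delta$, and $\Lambda_0=d$. With $r=p_a/p$, Lemma~1(a) applied to $\alpha\f^a$ gives
\[
\|\f^a\|\le\max(r,r^{1/3})\le r+\frac{2}{3\sqrt3}<r+0.385 .
\]
For $P_a=0.22\,p$, Assumption~1 therefore holds with $\rho=0.605$ and $K=B/p$. Moreover,
\begin{align*}
\mu_+&=\int_0^1r^{1/3}e^{-r}dr+2/e<1.1755,\\
\mu_-&=1+\Gamma(4/3)-\mu_+>0.7174,
\end{align*}
so $\mu_-/\mu_+>0.61>\rho$. Take $m$ large and then $\alpha/d$ small. Condition~\eqref{cond} then holds for all sufficiently small $\Delta/d$.

(c) Since $P$ is not a power law, its elasticity $e(f)=fP'(f)/P(f)$ is not constant. Choose $f_1$ and $f_2$ with $e(f_1)<e(f_2)$. By continuity, we can arrange that $P(f_1)/P(f_2)$ is rational. Then $n_1P(f_1)=n_2P(f_2)=p$ for some positive integers $n_1,n_2$. Let rounds of length $d$ alternate between $n_1$ clients mining at $f_1$ and $n_2$ clients mining at $f_2$.

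The attacker replays the two kinds of round in times $(1-s)d$ and $(1+s)d$. Its average power is
\[
\frac{n_1(1-s)}2P\Big(\frac{f_1}{1-s}\Big)+\frac{n_2(1+s)}2P\Big(\frac{f_2}{1+s}\Big).
\]
At $s=0$ this equals $p$ and has derivative $p\,(e(f_1)-e(f_2))/2<0$. For a small $s>0$ it thus equals $(1-c_P)p$, where $c_P>0$ does not depend on $d$. A battery holding the energy of one period suffices for~\eqref{battery}. The replay is on time at every multiple of $2d$, so Lemma~2 applies. \hfill$\blacksquare$

\end{document}
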